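# When One Price Matches Direct Load Control: Regulation Reserves from Packetized Appliances with Dynamic Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much a provider of regulation service reserves loses by broadcasting one price instead of commanding each appliance. The model has $N$ identical cooling appliances with noisy first-order thermal dynamics, uninterruptible energy packets, lockouts, intermittent price reading and no hard temperature limits. Consumers have affine connection utility and convex discomfort satisfying a curvature condition, which holds for discounted quadratic discomfort. The regulation signal is any finite-valued exogenous process. We prove two results. (i) If cycle lengths are fixed and the noise is log-concave or absent, nothing is lost. For every $N$, every direct controller is matched by a price controller with the same law of aggregate consumption and no greater expected consumer cost. (ii) If cycle lengths are random, a price computed from the initial state and the signal history, with no feedback from the pool, gives the same mean consumption and no greater expected consumer cost. It adds at most $N/4$ to the mean squared tracking error in each period. The curvature bound is sharp for discounted discomfort, and the exact statement (i) fails for random cycle lengths.

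## I. Introduction

Pools of duty cycle appliances can supply regulation service reserves (RSR) by making their total consumption follow a signal from the system operator. Under direct load control, a building operator decides which appliances start. Under price control it announces one number, and an idle appliance starts when its utility for a packet of energy exceeds that number.

Zhang, Caramanis and Baillieul [1] pointed out that these utilities depend on room temperatures, and hence on all earlier prices. Building on the packetized loads of [2], they fitted a one-parameter trapezoid to simulated temperature histograms and optimized the price in the resulting dynamic program. This leaves two questions about the underlying system. Does the restriction to a single price sacrifice performance? And how much must the operator observe about the changing preferences?

A price always serves the hottest available rooms. That need not be best, because a packet cannot be recalled, an appliance may be unreachable later, and cooling delivered early leaks away. We answer both questions for identical first-order appliances, keeping every temperature in the state and imposing the condition on costs in Assumption 1.

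- For fixed cycle lengths and log-concave or zero noise, one price is exactly as good as direct control at every pool size (Theorem 2). For a given rule fixing the number of starts, the clearing price is optimal even against controllers that know the future signal (Corollary 1).
- For any cycle length distribution, a price that takes no feedback from the pool loses only a sampling variance of at most $N/4$ per period (Theorem 1).
- The curvature bound cannot be weakened, and Theorem 2 does not extend to random cycle lengths (Propositions 4 and 5).

Temperature priority is a standard dispatch rule for thermostatic loads [3]. Population models for packetized and randomized control appear in [4], [5], and [5] convexifies the design of temperature-dependent switching probabilities. Coordination by prices in other market models is studied in [6], [7], and [8] shows that it can induce oscillations.

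The closest exact optimality results that we know come from other fields. Tassiulas and Ephremides [9] proved that serving the longest connected queue is optimal in a symmetric slotted system. Leqi et al. [10] proved that greedy play is optimal for identical, deterministic, linearly recovering arms with one-period actions and linear rewards. Their theorem is a special case of Corollary 1, which also allows observed noise, longer packets, lockouts, random availability, convex costs and a varying budget. Dance and Silander [11] proved threshold optimality for a related single arm with deterministic dynamics and a constant activation charge.

Several ingredients of the proofs are classical. Taking minima and maxima of schedules follows the lattice methods of [12]–[14], and charging for activations follows Whittle [15]. Proposition 2 is an analogue, for repeated starts, of barrier optimality in stopping problems with a prescribed time distribution [16]. The noise coupling in the Appendix is a discrete form of reflection coupling [17]. The main new steps are an exchange inequality that survives heat loss and a version of that exchange that leaves the consumption of a finite noisy pool unchanged.

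Sec. II gives the model. Sec. III treats random cycle lengths. Sec. IV proves exact optimality for fixed lengths and shows its limits. Sec. V reduces the computation of prices to a convex program, and Sec. VI concludes.

## II. Problem Formulation

### A. State Dynamics

Time is divided into slots $t=0,\dots,H-1$. The temperature of each of the $N$ rooms, measured from a common reference level, obeys the usual first-order equation [18]

$$x_{t+1}=\beta x_t+h_t-c\,o_t+\varepsilon_t. \tag{1}$$

Here $0<\beta\le1$, $c>0$, the heat gain $h_t$ is deterministic, and $o_t\in\{0,1\}$ indicates that the appliance is running. The noises $\varepsilon_t$ are i.i.d. across rooms and slots, with mean zero and finite variance.

In each slot, each appliance *listens* with probability $p\in(0,1]$. An appliance starts a cycle if it is idle, listening and enabled by the operator, and we then write $s_t=1$. On starting it draws a pair of integers $1\le S\le\bar S$ from a fixed distribution. It runs in slots $t,\dots,t+S-1$ and is next idle in slot $t+\bar S$. Thus $S$ is the packet length and $\bar S-S$ is a lockout. Geometric $S=\bar S$ gives a slotted version of the closed queuing system of [1].

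The *phase* of an appliance consists of its remaining running and lockout times. Initial temperatures and phases are given and may differ between appliances.

The RSR signal $y=(y_t)$ is any process with finitely many values, and the consumption target is $r_t=\bar n+Ry_t$. The signal, noises, listening indicators and cycle draws are mutually independent. We write $k_t$ for the number of starts and $i_t$ for the number of running appliances in slot $t$.

### B. Period Cost

The cost of one consumer is discomfort minus connection utility:

$$C=\sum_{t=1}^{H}\ell_t(x_t)-\sum_{t=0}^{H-1}w_tx_ts_t .$$

Given weights $\kappa_t\ge0$, the operator minimizes

$$J=E\Big[\sum_{j=1}^N C^j+\sum_{t=0}^{H-1}\kappa_t(i_t-r_t)^2\Big].$$

Each $\ell_t$ has a Lipschitz derivative, with $0\le m_t\le\ell_t''\le M_t$ almost everywhere. Put $w_H=0$, $\Lambda_{H+1}=0$ and $\Lambda_t=M_t+\beta^2\Lambda_{t+1}$.

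**Assumption 1** For $0\le t<H$ we have $w_t\ge\beta w_{t+1}\ge0$. For $1\le t\le H$,

$$m_t\ge\beta(1-\beta)\Lambda_{t+1}. \tag{2}$$

Let $0<\gamma\le1$ be a discount factor. The assumption covers the following cases for every horizon.

1. The affine utility used in [1], for which $\ell_t=0$ and $w_t=b\gamma^t$ with $b\ge0$.
2. Discomfort $\ell_t=\gamma^t\ell$ with $0<m\le\ell''\le M$, when $\beta<1$ and
$$\frac Mm\le\rho^*:=\frac{1-\gamma\beta^2}{\gamma\beta(1-\beta)}. \tag{3}$$
Since $\rho^*>2$, quadratic discomfort is always included.
3. Any convex $\ell_t$ as above when $\beta=1$, which is the model with constant heating and cooling rates.

The utility in case 1 may be combined with the discomfort in case 2 or 3.

We will use the identity

$$\ell_t(v)+\ell_t(v-d_1-d_2)-\ell_t(v-d_1)-\ell_t(v-d_2)=d_1d_2\lambda,\qquad \lambda\in[m_t,M_t], \tag{4}$$

in which $\lambda$ is the average of $\ell_t''(v-\xi_1d_1-\xi_2d_2)$ over $(\xi_1,\xi_2)\in[0,1]^2$.

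### C. Direct Control and Price Control

A *direct controller* chooses the enabled set as a function of the full history of the pool, the signal and an independent random seed. It is *causal* if it uses only $y_0,\dots,y_t$ in slot $t$, and *clairvoyant* if it may use all of $y$.

We allow two timing conventions. Under *posted* timing, as in [1], the controller decides before learning who listens, and the *candidates* are the idle appliances. Under *cleared* timing it decides afterwards, and the candidates are the idle listeners.

A *price controller* is a direct controller that never leaves a candidate disabled while enabling a strictly colder one. It therefore announces a temperature threshold, or equivalently a price, and breaks ties at that threshold.

An *open-loop price* is a sequence $(u_t,q_t)$ depending only on the signal and the initial state. An appliance is enabled if $x_t>u_t$, and independently with probability $q_t$ if $x_t=u_t$. The values $u_t=\pm\infty$ are allowed.

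## III. Optimal Price Policy for Random Cycle Lengths

### A. Exchange of Start Times

Fix one noise path and one sequence of cycles $(S_n,\bar S_n)$. A *schedule* is a sequence of start times $\tau_n\in\{0,\dots,H-1,\infty\}$ with $\tau_{n+1}\ge\tau_n+\bar S_n$. The termwise minimum $\tau\wedge\sigma$ and maximum $\tau\vee\sigma$ of two schedules are again schedules. Let $C(x,\tau)$ be the cost of an initially idle appliance with temperature $x$ and schedule $\tau$.

**Lemma 1** Under Assumption 1, if $x'\ge x$, then

$$C(x',\tau\wedge\sigma)+C(x,\tau\vee\sigma)\le C(x,\tau)+C(x',\sigma).$$

*Proof.* Label the four trajectories $L=(x',\tau\wedge\sigma)$, $F=(x,\tau\vee\sigma)$, $A=(x,\tau)$ and $B=(x',\sigma)$.

*1) Discomfort.* Let $X_t$ count the running slots before $t$. The $e$-th running slot of a schedule is its $n$-th start time plus an offset, where $n$ and the offset depend only on $e$ and the packet lengths. Hence

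$$X^L_t=\max(X_t^A,X_t^B),\qquad X^F_t=\min(X_t^A,X_t^B).$$

By linearity of (1), $x^L_t+x^F_t=x^A_t+x^B_t$.

Set $\Delta^A_t=c(X^L_t-X^A_t)$ and $\Delta^B_t=c(X^L_t-X^B_t)$. Both are nonnegative and their product is zero. Define nonnegative sequences by $P_0=x'-x$, $Q_0=0$ and

$$P_{t+1}=\beta P_t+(1-\beta)\Delta_t^A,\qquad Q_{t+1}=\beta Q_t+(1-\beta)\Delta^B_t .$$

Induction on (1) gives $x^L_t-x^A_t=P_t-\Delta^A_t$ and $x^L_t-x^B_t=Q_t-\Delta^B_t$. The product of these differences is $P_tQ_t-G_t$, where $G_t=P_t\Delta^B_t+Q_t\Delta^A_t\ge0$. Also,

$$P_{t+1}Q_{t+1}=\beta^2P_tQ_t+\beta(1-\beta)G_t .$$

Using (4) and then (2),

$$\begin{aligned}\ell_t(x^L_t)+\ell_t(x^F_t)-\ell_t(x^A_t)-\ell_t(x^B_t)&\le M_tP_tQ_t-m_tG_t\\&\le\Lambda_tP_tQ_t-\Lambda_{t+1}P_{t+1}Q_{t+1}.\end{aligned}$$

The last expression sums to zero over $1\le t\le H$, because $Q_1=0$ and $\Lambda_{H+1}=0$.

*2) Utility.* Solving (1), the utility of $(x,\tau)$ has the form

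$$x\sum_n\varphi(\tau_n)+\sum_n\chi(\tau_n)-\sum_{k<n}c_k\,\varphi(\tau_n)\psi(\tau_k).$$

Here $\varphi(t)=w_t\beta^t$ is nonincreasing, $\psi(t)=\beta^{-t}$ is nondecreasing, and $c_k=c\sum_{e=1}^{S_k}\beta^{-e}$. The function $\chi$ depends on neither $x$ nor $\tau$. We set $\varphi(\infty)=\chi(\infty)=0$ and $\psi(\infty)=\beta^{-H}$.

Pass from the pair $(A,B)$ to $(L,F)$. In the first sum, the larger initial temperature now multiplies the larger value of $\varphi$. The total of the second sum is unchanged. In each subtracted term, the larger $\varphi$ now multiplies the smaller $\psi$. By the rearrangement inequality, total utility does not decrease. $\square$

### B. Bellman Equation for One Appliance

Consider one appliance that may follow any randomized policy based on its own history. Declare each slot to be *closed* (no start is allowed), *forced* (an idle listener must start) or *free*. Add a charge $\pi_t\in\mathbb R$ for a start in a free slot, and put $\pi_t=0$ in other slots.

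Take an idle listener at temperature $x$ in a free slot $t$. Let $W_t^1(x)$ and $W^0_t(x)$ be its optimal expected remaining costs if it starts and if it waits, excluding the charge $\pi_t$. These are finite, since costs grow at most quadratically. By the Bellman equation its value is

$$\min\{W^0_t(x),\,W^1_t(x)+\pi_t\}. \tag{5}$$

**Proposition 1** Under Assumption 1, $D_t=W^0_t-W^1_t$ is nondecreasing for every choice of slot types and charges.

*Proof.* Let $x\le x'$. Run an optimal policy from $x$ that starts at $t$, and an optimal policy from $x'$ that waits at $t$. Give them the same noises, the same listening indicators and, for each $n$, the same $n$-th cycle. Call their schedules $\tau$ and $\sigma$.

The events $\{\tau_n\le r\}$ and $\{\sigma_n\le r\}$ are determined by the noises before $r$, the listening indicators up to $r$, and the first $n-1$ cycles. So are their union and intersection. An appliance deciding on its $n$-th start in slot $r$ has this information. Hence $\tau\wedge\sigma$ and $\tau\vee\sigma$ can each be implemented by a policy.

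These schedules start only in listening slots that are not closed. They also respect forced slots. Suppose one of them is idle and listening in a forced slot $r$ after $n-1$ cycles.

- For $\tau\wedge\sigma$, the original schedule that finished cycle $n-1$ first is also idle at $r$ after $n-1$ cycles. It therefore starts at $r$.
- For $\tau\vee\sigma$, both originals have finished cycle $n-1$. Each has therefore made its $n$-th start by slot $r$.

Now $\tau\wedge\sigma$ starts at $t$ and $\tau\vee\sigma$ waits. Together they pay the same charges as $\tau$ and $\sigma$. Lemma 1, with time origin $t$, gives $W^1_t(x')+W^0_t(x)\le W^1_t(x)+W^0_t(x')$. $\square$

Draw the initial state of the appliance uniformly from the $N$ initial states of the pool. The *profile* of a policy is the sequence $a_t=\Pr(s_t=1)$. A cycle is independent of the decision to start it. The probabilities of running in slot $t$ and of being idle at its beginning are therefore

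$$\begin{aligned}O_t(a)&=O_t(0)+\sum_{r\le t}a_r\Pr(S>t-r),\\ I_t(a)&=I_t(0)-\sum_{r<t}a_r\Pr(\bar S>t-r),\end{aligned} \tag{6}$$

where $O_t(0)$ and $I_t(0)$ come from the initial phases. Every profile lies in the polytope

$$\mathcal A=\{a:\ 0\le a_t\le pI_t(a)\text{ for all }t\}.$$

Conversely, given $a\in\mathcal A$, choose $(u_t,q_t)$ successively for $t=0,1,\dots$ so that

$$\Pr(\text{idle},\,x_t>u_t)+q_t\Pr(\text{idle},\,x_t=u_t)=a_t/p. \tag{7}$$

Take $u_t=+\infty$ if $a_t=0$, and $u_t=-\infty$ if $a_t=pI_t(a)>0$. Otherwise $u_t$ is a finite quantile. This *threshold policy* has profile $a$, and $(u_t,q_t)$ depends only on $a_0,\dots,a_t$. Let $\Phi(a)$ be its expected cost.

**Proposition 2** Under Assumption 1, every policy with profile $a$ satisfies $E[C]\ge\Phi(a)$.

*Proof.* Declare slot $t$ closed if $u_t=+\infty$, forced if $u_t=-\infty$, and free otherwise. Every policy with profile $a$ obeys these restrictions almost surely.

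The function $D_t$ depends only on the charges after $t$. We may therefore work backwards and set

$$\pi_t=D_t(u_t) \tag{8}$$

in each free slot. By (5) and Proposition 1, starting is optimal above $u_t$, waiting is optimal below it, and both are optimal at $u_t$. The threshold policy thus minimizes $E[C+\sum_t\pi_ts_t]$ under the restrictions. All policies with profile $a$ pay the same expected charges, so the claim follows. $\square$

### C. The Pool

**Theorem 1** Let Assumption 1 hold, with any cycle distribution and either timing. For every direct controller there is an open-loop price such that, conditionally on $y$:

1. the means of $k_t$ and $i_t$ are unchanged for every $t$;
2. the expected total consumer cost is no greater;
3. the variance of $i_t$ is at most $N/4$ for every $t$.

The price is causal if the controller is, and

$$J(\text{price})\le J(\text{controller})+\frac N4\sum_t\kappa_t. \tag{9}$$

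*Proof.* Condition on $y$ and tag an appliance uniformly at random. Treat the controller's seed and the random inputs of the other appliances as one independent seed. The tagged appliance then follows a single-appliance policy with profile $a_t(y)=E[k_t\mid y]/N$. By Proposition 2, the expected total consumer cost is at least $N\Phi(a(y))$.

Broadcast the thresholds (7) for $a(y)$. Given $y$, the appliances now evolve independently, and the average of their laws is the law of the threshold policy. Their expected total cost is $N\Phi(a(y))$, and (6) gives claim 1. Claim 3 holds because $i_t$ is a sum of $N$ independent indicators.

Splitting the conditional mean squared error into squared bias and variance gives (9). If the controller is causal, then $a_t(y)$ depends only on $y_0,\dots,y_t$, and so does $(u_t,q_t)$. $\square$

**Remark 1** Up to the term in (9), the signal history can replace all observation of preferences after time zero. In the scaling of [1], the tracking weight is proportional to $R^{-2}$ and $R$ is proportional to $N$. The loss of the whole pool is then $O(1/N)$ per slot.

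**Remark 2** The thresholds (7) do not involve $\ell_t$ or $w_t$, so the same price works for all costs satisfying Assumption 1. When $\beta=1$ we may put all the discomfort in one slot. At every time, the price then gives the smallest temperature distribution in the convex order among policies with its profile.

**Remark 3** The proof applies class by class to a pool with several appliance types, each satisfying Assumption 1. It gives one open-loop price per type. The variance bound becomes one quarter of the sum of the squared power ratings.

## IV. Properties of the Optimal Policy

### A. Exact Optimality for Fixed Cycle Lengths

The proof of Proposition 1 gives two trajectories the same noise, which two real appliances do not share. An exact result for a finite pool needs a different exchange.

**Assumption 2** The lengths $S$ and $\bar S$ are constants. The noise is zero or has a log-concave density $f$, for example a Gaussian density.

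The *aggregate process* consists of $y$, $(k_t)$, $(i_t)$ and the numbers of idle listeners.

**Proposition 3** Let Assumptions 1 and 2 hold. Fix a direct controller and a slot $t_0$. There is another direct controller, with the same timing and causal if the first is, such that:

1. it acts identically before $t_0$;
2. at $t_0$ it enables the hottest disabled candidate in place of the coldest enabled one if the former is strictly hotter, and otherwise acts identically;
3. the aggregate process has the same law;
4. the expected total consumer cost is no greater.

*Proof.* See the Appendix.

**Theorem 2** Let Assumptions 1 and 2 hold, with either timing and any $N$. For every direct controller there is a price controller with the same law of the aggregate process and no greater expected consumer cost. It is causal if the direct controller is. In particular,

$$\inf_{\text{price controllers}}J=\inf_{\text{direct controllers}}J,$$

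both in the causal class and in the clairvoyant class. The same holds with any function of the aggregate process in place of the tracking penalty.

*Proof.* Rank the candidates in slot $0$ by temperature, breaking ties by label. Suppose $e$ of them are enabled. Each exchange in Proposition 3 increases by one the number of enabled candidates among the top $e$. After at most $N$ applications, the controller acts as a price in slot $0$.

Repeat this in slots $1,\dots,H-1$. Later applications do not alter earlier decisions. Every application preserves the law of the aggregate process and does not increase the expected consumer cost. $\square$

**Corollary 1** Let Assumptions 1 and 2 hold with cleared timing. Fix a feasible rule that determines $k_t$ from $y_0,\dots,y_t$, the number of appliances already running and the number of idle listeners. Among all direct controllers obeying the rule, including clairvoyant ones, starting the $k_t$ hottest idle listeners minimizes the expected consumer cost.

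*Proof.* Apply Theorem 2 to any competitor. The resulting price controller has the same aggregate law, so it also obeys the rule. It therefore starts the $k_t$ hottest idle listeners. Ties do not affect the expected total cost, because tied candidates have identical states. $\square$

**Remark 4** One such rule is to start the number of appliances that brings $i_t$ closest to $r_t$. The resulting clearing price needs no thermal parameters, no model of the preference distribution and no forecast of the signal.

### B. Sharpness of the Assumptions

**Proposition 4** Let $0<\beta<1$, $0<\gamma\le1$, $m>0$ and $M/m>\rho^*$. There are a horizon $H$ and a function $\ell$ with $m\le\ell''\le M$ for which the consumer cost comparisons in Theorems 1 and 2 fail with $\ell_t=\gamma^t\ell$. For even $N$, the loss is proportional to $N$.

*Proof.* Take $S=\bar S=p=c=1$, $w_t=0$, no noise, and a constant heat gain $h>2/\beta$. Let $\ell''=m$ below $h+1$ and $\ell''=M$ above it. All appliances are initially idle, half at temperature $\delta\in(0,1)$ and half at $0$.

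Prescribe $N/2$ starts in each of slots $0$ and $1$, and none later. A price that meets these numbers, even in the mean, starts the hot half in slot $0$ and the other half in slot $1$. Compare it with the direct controller that reverses this order.

Under both controllers, all temperatures are below $h+1$ at time $1$ and above $h+1$ afterwards. Apply (4) to one hot and one cold room. We have $d_1=\beta^t\delta$, while $d_2=-1$ at $t=1$ and $d_2=(1-\beta)\beta^{t-2}$ for $t\ge2$. The excess cost of the price for each such pair is

$$\gamma\beta\delta\Big[M\gamma\beta(1-\beta)\sum_{e=0}^{H-2}(\gamma\beta^2)^e-m\Big].$$

As $H$ grows, the bracket tends to $M/\rho^*-m>0$. $\square$

**Proposition 5** The first assertion of Theorem 2 can fail for random cycle lengths, even with $\beta=1$, quadratic discomfort and no noise.

*Proof.* Take $N=2$, $p=c=1$, $h_t=0$ and $S=\bar S$ uniform on $\{1,2\}$. Let $H=5$ and let the only cost be $\ell_5(x)=x^2$. Both appliances are initially idle, at temperatures $0$ and $\delta\in(0,1)$. Start one appliance in slot $0$, one in slot $2$, and one in slot $3$ if neither is then running. Choose the hotter room in slots $2$ and $3$.

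Let $g_t$ be the temperature of the room served first minus that of the other room. Then $g_0=\delta$ under a price, and $g_0=-\delta$ if the colder room is served first. In both cases the other room receives the second packet.

Let $S_1,S_2,S_3$ be the successive packet lengths. The cases $S_2=2$, $(S_1,S_2)=(2,1)$ and $(S_1,S_2)=(1,1)$ give

$$Eg_5^2=\tfrac12E(g_0+2-S_1)^2+\tfrac14E(g_0-1+S_3)^2+\tfrac14E(\delta-S_3)^2 .$$

The part that is odd in $g_0$ is $3g_0/4$. The aggregate process and the sum of the temperatures do not depend on the first choice. The total cost is half the squared sum plus $g_5^2/2$, so serving the colder room first saves $3\delta/4$. $\square$

## V. Computation of the Price

Theorem 1 removes the $N$ temperatures from the operator's decision problem. Define

$$\underline J=\inf_{a(\cdot)}E\Big[N\Phi(a(y))+\sum_t\kappa_t\big(NO_t(a(y))-r_t\big)^2\Big], \tag{10}$$

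where $a(y)\in\mathcal A$ and $a_t(y)$ depends only on $y_0,\dots,y_t$.

**Proposition 6** Under Assumption 1, (10) is a convex program. Every causal direct controller has $J\ge\underline J$. The open-loop price of any feasible $a(\cdot)$ exceeds its objective value in (10) by at most $(N/4)\sum_t\kappa_t$. If $0<a_t<pI_t(a)$ for all $t$, then $-\pi$, with $\pi$ given by (8), is a subgradient of $\Phi$ at $a$.

*Proof.* Choosing between two threshold policies by an initial coin toss mixes their profiles and their costs. Proposition 2 then shows that $\Phi$ is convex. The maps in (6) are affine, so (10) is convex.

The two bounds follow from the proof of Theorem 1. If all slots are free, the proof of Proposition 2 gives $\Phi(a')+\pi\cdot a'\ge\Phi(a)+\pi\cdot a$ for every $a'\in\mathcal A$. $\square$

For one signal path, a forward pass (7) gives the prices and $\Phi$. At an interior profile, a backward pass (8) gives a subgradient. Both passes involve a single appliance. Program (10) has one scalar unknown per signal history, whatever the value of $N$. The number of histories can still grow exponentially with the horizon.

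## VI. Conclusion

For identical first-order packetized appliances whose costs satisfy Assumption 1, dynamic preferences give direct control little or no advantage over a single price. There is no advantage with fixed cycles and log-concave or zero noise. With random cycles the advantage is at most a tracking variance of $N/4$ per slot, even against a price that takes no feedback. Neither result requires an approximation of the preference distribution.

The results do not cover hard thermostat overrides, thermal models with several states per room, or one common price for different appliance types. We also do not know whether Theorem 2 needs log-concavity.

## Appendix: Proof of Proposition 3

The new controller simulates a *virtual* pool run by the old controller. Each real appliance has a virtual partner. It passes its listening indicator to that partner and copies the partner's enabling decision. Partners always have equal phases, so the two pools have the same aggregate process.

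Unless stated otherwise, partners have the same label and the same noise. We check below that the virtual noises have the correct law, so the virtual pool is distributed as the old system. The construction uses no future values of $y$ beyond those used by the old controller. In the estimates we condition on $y$ and on the old controller's seed, and we put $\ell_0=0$ and $m_0=M_0=0$.

*1) The exchange.* Suppose that at $t_0$ the hottest disabled candidate $i$ is strictly hotter than the coldest enabled candidate $j$. Enable real $i$ instead of real $j$, and interchange their listening indicators when passing them to the virtual pool.

If real $i$ does not listen, neither appliance starts in either pool. The pools remain identical, and we continue with equal labels. Otherwise name

$$L=\text{real }i,\quad A=\text{virtual }j,\quad F=\text{real }j,\quad B=\text{virtual }i,$$

and pair $L$ with $A$ and $F$ with $B$. Thus $L$ and $A$ start at $t_0$, while $F$ and $B$ wait. All other appliances have equal costs in the two pools.

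*2) A stopping time.* Let $n_t$ be the number of starts of $A$ minus that of $B$ during $[t_0,t)$. Let $\Delta_t$ be $c$ times the corresponding difference in running slots. Let $\theta$ be the first slot in $(t_0,H)$ at whose beginning $A$ and $B$ are both idle and $n_\theta=0$. Put $\theta=H$ if there is no such slot.

If $B$ makes its $k$-th start in a slot $t<\theta$, then $A$ made its $k$-th start earlier. This is clear for $k=1$. If it first failed at some $k>1$, both would have made exactly $k-1$ starts before $t$, and the last start of $A$ would precede that of $B$. Since cycles have equal lengths and $B$ is idle, $A$ would also be idle. This contradicts $t<\theta$. Consequently

$$n_t\ge0,\qquad\Delta_t\ge0\qquad(t_0\le t\le\theta).$$

Define $Q_{t_0}=0$ and $Q_{t+1}=\beta Q_t+(1-\beta)\Delta_t$, so that $Q_t\ge0$ up to $\theta$.

*3) The noise before $\theta$.* Let $\delta_t=x^L_t-x^A_t$. For $t_0\le t\le\theta$ we maintain

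$$\delta_t\ge0,\qquad x^F_t-x^B_t=-\delta_t,\qquad x^L_t-x^B_t=Q_t-\Delta_t\ \text{ if }\delta_t>0. \tag{11}$$

These relations hold at $t_0$. Without noise they follow from (1), with $\delta_{t+1}=\beta\delta_t$.

With noise, put $d=\beta\delta_t$. At the end of the slot the controller recovers the real noises $(\varepsilon^L_t,\varepsilon^F_t)=(e,e')$ from the temperatures. With probability

$$\min\Big\{1,\ \frac{f(e+d)f(e'-d)}{f(e)f(e')}\Big\}$$

it sets $(\varepsilon^A_t,\varepsilon^B_t)=(e+d,e'-d)$, which gives $\delta_{t+1}=0$. Otherwise it sets $(\varepsilon^A_t,\varepsilon^B_t)=(e',e)$, which gives $\delta_{t+1}=d+e-e'$.

If $d+e-e'\le0$, then $e+d$ and $e'-d$ lie between $e$ and $e'$. Log-concavity makes the ratio at least one. The ratio also equals one if $d=0$. The second option is therefore used only when $\delta_t>0$ and $\delta_{t+1}>0$. In that option $L$ and $B$ receive equal noises, so the last relation in (11) persists. Both options preserve the sum of the two noises, so the middle relation persists as well.

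Given the past of both pools, the density of $(\varepsilon^A_t,\varepsilon^B_t)$ at $(v,v')$ is

$$\min\{f(v-d)f(v'+d),\,f(v)f(v')\}+\big[f(v)f(v')-f(v-d)f(v'+d)\big]^+ .$$

This equals $f(v)f(v')$, as required. Since $\delta_{t+1}=\beta\delta_t+\varepsilon^L_t-\varepsilon^A_t$ and both noises have mean zero,

$$E_t[\delta_{t+1}]=\beta\delta_t, \tag{12}$$

where $E_t$ conditions on both histories through the starts in slot $t$.

*4) Re-pairing at $\theta<H$.* All four appliances are now idle. If $\delta_\theta=0$, keep the pairing and set $\eta=0$.

Otherwise, (11) and $\Delta_\theta=0$ give $x^L_\theta-x^B_\theta=Q_\theta$ and $x^F_\theta-x^A_\theta=-Q_\theta$. Toss a fresh coin. With probability $Q_\theta/(\delta_\theta+Q_\theta)$, keep the pairing and set $\eta=\delta_\theta$. Otherwise pair $F$ with $A$ and $L$ with $B$, and set $\eta=-Q_\theta$. In all cases, given the past,

$$E\eta=0,\qquad E\eta^2=\delta_\theta Q_\theta .$$

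From now on, partners receive equal noises. At time $t\ge\theta$, the temperatures of the partners of $A$ and $B$ exceed theirs by $\beta^{t-\theta}\eta$ and $-\beta^{t-\theta}\eta$, respectively.

The virtual future has the same conditional law under either pairing, so it is conditionally independent of $\eta$. All cost terms linear in $\eta$, including the utility differences, therefore have mean zero. By Taylor's theorem, the expected excess of real over virtual cost from $\theta$ onward is at most

$$\sum_{t=\theta}^HM_t\beta^{2(t-\theta)}\delta_\theta Q_\theta=\Lambda_\theta\delta_\theta Q_\theta. \tag{13}$$

*5) Total cost.* Let $Z_t$ be real minus virtual cost in slot $t$. For $t_0\le t<\theta$, relations (4) and (11) give

$$Z_t\le\delta_t(M_tQ_t-m_t\Delta_t)-w_t\delta_t(n_{t+1}-n_t). \tag{14}$$

Define the potential

$$\Psi_t=\delta_t(\Lambda_tQ_t+w_tn_t).$$

Both $Q_{t+1}$ and $n_{t+1}$ are known before the noise of slot $t$. Using (12), Assumption 1 and the signs from step 2, with $\Delta_{t_0}=0$ covering the case $t=0$, we obtain

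$$\begin{aligned}E_t\Psi_{t+1}&=\beta\delta_t\big[\Lambda_{t+1}(\beta Q_t+(1-\beta)\Delta_t)+w_{t+1}n_{t+1}\big]\\&\le\delta_t\big[(\Lambda_t-M_t)Q_t+m_t\Delta_t+w_tn_{t+1}\big].\end{aligned}$$

Adding (14) shows that $Z_t+E_t\Psi_{t+1}\le\Psi_t$ for $t_0\le t<\theta$.

The expected excess from $\theta$ onward is at most $\Psi_\theta$. For $\theta<H$ this is (13), since $n_\theta=0$. For $\theta=H$, relations (4) and (11) bound the terminal excess by $M_H\delta_HQ_H=\Psi_H$.

Summing up to the bounded stopping time $\theta$, the total expected excess is at most $\Psi_{t_0}=0$. $\square$
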